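# Finiteness of arcs and transitions for analytic problems with a second order state constraint

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shooting algorithms presuppose that the solution has finitely many arcs. We prove this for problems with analytic data, one second order state constraint and any number of mixed control-state constraints. The result applies to every extremal with continuous control that satisfies the strong Legendre condition and linear independence conditions. On a given horizon, the number of arcs is uniformly bounded when the extremals, multipliers included, stay in a compact set where these conditions hold. Strict complementarity, transversal junctions and second order sufficient conditions are not assumed. Within such a compact set, the isolated extremals of an analytic homotopy lie, with finitely many exceptions, on finitely many branches of constant structure, and the junction times have convergent Puiseux expansions at each transition. Each isolated extremal is a regular zero of a system derived from the shooting equations. A strictly convex linear quadratic example shows that finiteness fails when one first order state constraint is added.

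**Keywords:** Optimal control, state constraints, junction times, shooting algorithm, homotopy, subanalytic sets, chattering.

## 1. INTRODUCTION

The unknowns of a shooting algorithm include the times at which constraints become active or inactive, so these times must be finite in number. For state constrained problems this is an assumption, both in the theory of Bonnans and Hermant [2007, 2009] and in recent methods such as that of Trélat and Mortari [2026]. It can fail for a constraint of order three, even in a convex problem with polynomial data, see Robbins [1980].

Order two is the case of a position constraint in a mechanical system. There, finiteness has been proved for particular models: nonnegative cubic splines in Opfer and Oberle [1988], a landing problem in Leparoux et al. [2022], and minimum acceleration curves avoiding a ball in Kamm et al. [2026]. Little is known about how the structure changes along a homotopy. Hermant [2010] showed that a touch point may become a boundary arc or two touch points. Bonnans [2013, Section 5.8] points out that no expansion is known for these transitions, that contacts at the ends of the horizon have not been studied, and that the general problem of transitions is open.

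We treat analytic problems with one second order state constraint and arbitrarily many mixed constraints. The extremals are *regular*: the control is continuous, and the strong Legendre and linear independence conditions hold. We prove the following.

- Every regular extremal has finitely many arcs. On a compact set of regular points, their number is at most proportional to $1+T$, where $T$ is the horizon (Theorem 1).
- The extremals in such a set are described by finitely many shooting systems. If they include a solution for each value of the parameters, the value function is subanalytic (Theorem 6 and Corollary 7).
- Along an analytic homotopy, the isolated extremals in such a set undergo finitely many transitions. Each has a convergent expansion, including those at times $0$ and $T$ (Theorem 8).
- Each isolated regular extremal, however degenerate, is a regular zero of a system built from the shooting equations and their derivatives (Theorem 10).
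- With one more state constraint, even of first order, there may be infinitely many arcs (Theorem 11).

The main difficulty is the measure multiplier. Its atoms destroy the chain of successive derivatives on which the usual zero counting arguments rest. We compare the extremal with the dynamics of a boundary arc, so that the measure enters a single equation of the chain, with a sign. This creates error terms, which a quantitative form of Rolle's theorem absorbs.

## 2. REGULAR EXTREMALS

### 2.1 Framework

Let $f:\mathbb R^m\times\mathbb R^n\to\mathbb R^n$, $c:\mathbb R^m\times\mathbb R^n\to\mathbb R^r$ and $g:\mathbb R^n\to\mathbb R$ be real analytic. We consider the system

$$\dot y_t=f(u_t,y_t),\qquad c(u_t,y_t)\le0,\qquad g(y_t)\le0. \tag{1}$$

Time, parameters and integral costs are treated as state variables. We assume that

$$g'(y)f_u(u,y)=0\quad\text{for all }(u,y). \tag{2}$$

Then $g^{(1)}(y):=g'(y)f(u,y)$ does not depend on $u$, and we set $g^{(2)}(u,y):=g^{(1)}_y(y)f(u,y)$. Differentiating (2) with respect to $y$ in the direction $f$ gives

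$$g^{(2)}_u=g'\,(f_yf_u-f_{uy}f). \tag{3}$$

Write $X=(u,y,p,\lambda)$, where $p$ and $\lambda$ are row vectors, and let $H(X):=pf(u,y)+\lambda c(u,y)$. We call $X$ a *KKT point* if

$$H_u=0,\qquad c\le0,\qquad\lambda\ge0,\qquad\lambda c=0,\qquad g\le0. \tag{4}$$

A KKT point is *regular* if the following conditions hold.

**(R1)** $H_{uu}$ is positive definite.

**(R2)** The gradients $D_uc_j$ of the active mixed constraints are linearly independent. If $g=g^{(1)}=g^{(2)}=0$, they remain so when $g^{(2)}_u$ is added.

**(R3)** $g'\ne0$ if $g=0$.

The regular points form a relatively open subset of the KKT points.

A *regular extremal* is a mapping $t\mapsto X_t$ from $[0,T]$ into the regular points, with $u$ and $\lambda$ continuous and $p$ right continuous of bounded variation, such that

$$\dot y_t=f(u_t,y_t),\qquad -dp_t=H_y(X_t)\,dt+g'(y_t)\,d\mu_t. \tag{5}$$

Here $\mu\ge0$ is a finite measure on $(0,T]$, carried by the *contact set* $\{t: g(y_t)=0\}$. No end conditions are imposed for the moment.

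A *junction time* is a time in $(0,T)$ near which the set of active constraints, among $g,c_1,\dots,c_r$, is not constant. The *arcs* are the components of the rest of $(0,T)$.

### 2.2 The finiteness theorem

**Theorem 1.** For every compact set $K$ of regular points there is a constant $C$ with the following property. For every $T>0$, each regular extremal on $[0,T]$ with values in $K$ has at most $C(1+T)$ junction times, and is analytic on each arc. In particular, every regular extremal has finitely many arcs.

The last assertion follows from the first. By (2), regularity is unchanged when a multiple of $g'(y)$ is added to $p$. So the closure of the range of a regular extremal is a compact set of regular points.

*Remark 2.* (i) Condition (R2) allows the control to be saturated at a touch point where $g^{(2)}<0$.

(ii) Two constraints satisfying (2), with $\{g_1\ge0\}\cap\{g_2\ge0\}=\emptyset$, can be merged into $g=-g_1g_2$. This covers two-sided bounds and disjoint obstacles.

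(iii) Consider a plane curve parameterized by arc length, with its curvature $u$ as control and cost $\int u^2$, confined to a domain $\{g\le0\}$ with $g'\neq0$ on the boundary. All normal extremals are regular. So these confined elasticae have finitely many contact points and contact arcs.

(iv) Analyticity cannot be replaced by smoothness. Any smooth $z\ge0$ minimizes $\int(\ddot y-\ddot z)^2$ subject to $y\ge0$ and its own initial data, and its zero set is an arbitrary closed set.

## 3. A LEMMA OF ROLLE TYPE

Fix $L\ge1$, an integer $N\ge3$, a compact interval $E$ and an integrable function $\theta\ge0$ on $E$. A *chain* consists of a finite measure $\mu\ge0$ and functions $F_0,\dots,F_N$ on $E$ such that

$$\begin{aligned}
dF_j&=(F_{j+1}+e_j)\,dt,\qquad 0\le j<N,\ j\ne1,\\
dF_1&=(F_2+e_1)\,dt+d\mu,
\end{aligned} \tag{6}$$

$$|e_j|\le L\theta,\qquad |F_N|\le L\,(|F_2|+\dots+|F_{N-1}|). \tag{7}$$

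The $F_j$ are continuous, except that $F_1$ jumps at the atoms of $\mu$.

Let $E$ be cut into finitely many consecutive closed intervals $E_k$, called *cells*. Each has a *depth* $d_k>0$ such that

$$\int_{E_k}\theta\,dt\le L\,|E_k|\,d_k. \tag{8}$$

A chain *dips* in $E_k$ if there are $a<s<b$ in $E_k$ with

$$\mu((a,b))=0,\qquad \min(F_0(a),F_0(b))-F_0(s)\ge d_k/L.$$

**Lemma 3.** Let $|E|\le\tau:=1/(2NL^3)$. If $q$ chains are given, and in each cell at least one of them dips, then there are fewer than $2^{qN}$ cells.

**Proof** Suppose that there are at least $2^{qN}$ cells.

a) Select a cell of greatest depth. Keep only the cells on one side of it, choosing a side with the most cells, and repeat. This can be done at least $qN$ times. Classify the selected cells by the side kept and by a chain that dips in them. One of the $2q$ classes has $M\ge N/2$ members.

The change $F_j(t)\mapsto(-1)^jF_j(-t)$ preserves chains, so we may assume that the side kept was the right one. Renumber the cells of this class as $E_1,\dots,E_M$ from left to right. Then $d_k$ is at least the depth of every original cell from $E_k$ to $E_M$.

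Let $E'$ be the convex hull of these cells, and $t^*$ its right end. For $t\in E'$, let $d(t):=d_k$, where $E_k$ is the last of them that begins at or before $t$. The function $d$ is nonincreasing, and (7)-(8) give

$$\int_t^{t^*}|e_j|\le L^2\tau\,d(t)\le\frac{d(t)}{6L}. \tag{9}$$

b) An *alternation* of $F_j$ is an increasing sequence of points $t_i\in E'$ at which $F_j$ has alternating signs and $|F_j(t_i)|\ge d(t_i)$.

Consider the dip $a<s<b$ in $E_k$. By (9),

$$\int_a^sF_1\le-\frac{d_k}{2L},\qquad \int_s^bF_1\ge\frac{d_k}{2L}.$$

Since $2L\tau\le1$, we have $F_1\le-d_k$ somewhere in $(a,s)$ and $F_1\ge d_k$ somewhere in $(s,b)$. Hence $F_1$ has an alternation of length $2M$.

Next, we turn an alternation of $F_j$ into one of $F_{j+1}$ with one point less. The increment of $F_j$ over $[t_i,t_{i+1}]$ has modulus at least $d(t_i)$. By (9), the integral of $F_{j+1}$ over this interval has the same sign, and modulus at least $d(t_i)/2$. This also holds for $j=1$: the positive increments occur inside a dip, where $\mu$ vanishes, and for the negative ones the sign of $\mu$ is favorable. So at some $t\in(t_i,t_{i+1})$ the function $F_{j+1}$ has this sign and modulus at least $d(t_i)/(2\tau)\ge d(t)$.

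c) Thus, for $2\le j<N$, the function $F_j$ has an alternation of length $2M+1-j\ge2$, and vanishes somewhere in $E'$. Let $A$ be the maximum of $|F_j|$ over $E'$ and $2\le j<N$. Integrating (6) from these zeros, we get

$$A\le\tau NL\,A+d_1/6\le A/2+d_1/6.$$

Hence $A\le d_1/3$. But the first point of the alternation of $F_2$ is interior to $E_1$, so $A\ge d_1$, a contradiction. $\square$

## 4. COUNTING THE ARCS

### 4.1 Localization

We use the following result of Robinson [1980, Theorems 2.1 and 4.1]. Suppose that, at a solution of the KKT system of a smooth parametric nonlinear program, the Hessian of the Lagrangian is positive definite and the active gradients are linearly independent. Then, for nearby parameters, the KKT system has exactly one nearby solution, which is a Lipschitz function of the parameters.

Fix $\bar X\in K$. In this section all extremals take values in $K$, and the constants $C$ do not depend on the extremal.

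Suppose that $g(\bar y)=0$. By (R3), we may take $x_0:=-g$ as first state coordinate near $\bar y$. We transform $p$ as a covector, which preserves (4)-(5), and call $\pi_0$ its first component. The measure $\mu$ acts only on $\pi_0$, so $y$ and the other components of $p$ are uniformly Lipschitz in time. By (2), $H_u$ does not depend on $\pi_0$. By Robinson's theorem, $(u,\lambda)$ is therefore a Lipschitz function of these Lipschitz variables while it stays near $(\bar u,\bar\lambda)$.

Since $(u,\lambda)$ is continuous, we obtain the following property. Let $X_{t_0}$ be close enough to $\bar X$, and let $J\subset(0,T)$ be an open interval containing $t_0$, of length at most some small $\tau$. Then, on $J$, all components of $X_t$ except $\pi_0$ stay as close as we wish to those of $\bar X$. We call $J$ a *window* for $\bar X$. On windows without contact, the same argument applies at any $\bar X\in K$ and to all components.

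If $g(\bar y)<0$, a window contains no contact. If $g(\bar y)=0$ but $(g^{(1)},g^{(2)})\ne0$ at $\bar X$, it contains at most one. Indeed, $g^{(1)}(y_t)$ vanishes at each contact in $(0,T)$, and on $J$ it is either nonzero or strictly monotone.

### 4.2 Comparison with a boundary arc

We turn to the remaining case, $g=g^{(1)}=g^{(2)}=0$ at $\bar X$. We have $g'\ne0$, $g'f_u=0$ and $g^{(1)}_yf_u\ne0$. So there are local coordinates $y=(x,z)$ with $x=(x_0,x_1)=(-g,-g^{(1)})$. Write $p=(\pi_0,\pi_1,\zeta)$ and set

$$v:=-g^{(2)}(u,y),\qquad w:=(z,\zeta),\qquad\omega:=(u,\lambda,\pi_1).$$

Then $H=\pi_0x_1+G(\omega,x,w)$ with $G$ analytic, and (5) reads

$$\begin{gathered}
\dot x_0=x_1,\qquad\dot x_1=v,\qquad\dot w=(G_\zeta,-G_z),\\
\dot\pi_1=-\pi_0-G_{x_1},\qquad d\pi_0=d\mu-G_{x_0}\,dt.
\end{gathered} \tag{10}$$

We discard the mixed constraints that are inactive at $\bar X$. A set $I$ of remaining indices is *admissible* if it contains each $j$ with $\bar\lambda_j>0$. For such a set, consider at $x=0$ the equations

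$$H_u=0,\qquad v=0,\qquad c_j=0\ \ (j\in I),\qquad\lambda_j=0\ \ (j\notin I). \tag{11}$$

By (R1), (R2) and the implicit function theorem, they define an analytic function $\omega^I(w)$ near $\bar w$. A superscript $I$ denotes evaluation at $(\omega^I(w),0,w)$. The *slacks* of $I$ are the analytic functions

$$\gamma_j(w):=\lambda^I_j\ \ (j\in I),\qquad\gamma_j(w):=-c^I_j\ \ (j\notin I).$$

Robinson's theorem, applied with the additional equality constraint $v=0$ whose multiplier is $\pi_1$, shows that

$$\text{for each $w$ near $\bar w$, some admissible $I$ has all its slacks nonnegative.} \tag{12}$$

Fix an admissible $I$. With $a^-:=\max(-a,0)$, define

$$\psi:=\pi_1^I(w)-\pi_1,\qquad D:=|\omega-\omega^I(w)|,\qquad\varepsilon:=|x|+\sum_j\gamma_j^-,\qquad\theta:=|v|+\varepsilon.$$

**Lemma 4.** At every KKT point with $(\omega,x,w)$ close to $(\bar\omega,0,\bar w)$, we have $D\le C\theta$ and

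$$\psi\ge-C\varepsilon\ \text{ if }v\ge0,\qquad\psi\le v/C+C\varepsilon\ \text{ if }v\le0. \tag{13}$$

**Proof** Let $A$, $B$ and $b$ be the values of $H_{uu}$, $c_u$ and $v_u$ at $\bar X$. Let $\delta$ denote the value of a quantity at $(\omega,x,w)$ minus its value at $(\omega^I,0,w)$. Given $\eta>0$, on a small enough neighborhood we have

$$A\,\delta u+B^\top\delta\lambda^\top-b^\top\psi=r_1,\qquad\delta c=B\,\delta u+r_2,\qquad v=b\,\delta u+r_3, \tag{14}$$

with $|r_i|\le\eta D+C|x|$. By (R2), the first relation gives $D\le C(|\delta u|+|x|)$ when $\eta$ is small.

By complementarity, $\delta\lambda_j\,\delta c_j$ equals $\gamma_j|\delta c_j|$ if $j\in I$, and $\gamma_j|\delta\lambda_j|$ otherwise. Hence $\delta\lambda\,\delta c\ge-C(D+\varepsilon)\varepsilon$. Multiplying the first relation of (14) by $\delta u$ and using the other two, we get

$$\delta u^\top A\,\delta u\le\psi v+C\eta D^2+CD\varepsilon+C\varepsilon^2.$$

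We also have $|v|\le C(D+\varepsilon)$. For small $\eta$, (R1) and Young's inequality give

$$C^{-1}(D^2+v^2)\le\psi v+C\varepsilon^2. \tag{15}$$

Since $|\psi|\le D$, this implies $D\le C\theta$. If $v\ge0$ and $\psi<0$, it gives $|\psi|\le D\le C\varepsilon$. Finally let $v\le0$. If $v^2>2C^2\varepsilon^2$, with the constant of (15), then $\psi\le v/(2C)$. Otherwise both $|v|$ and $|\psi|$ are $O(\varepsilon)$. $\square$

### 4.3 The chains

For a window $J$, set

$$Z_I:=\{t\in J:\ x_0(t)=0\ \text{ and }\ \gamma_j(w_t)\ge0\text{ for all }j\}.$$

**Lemma 5.** For small enough windows, the number of components of $Z_I$ is bounded independently of the extremal.

**Proof** a) Let $W$ be the analytic vector field $(G^I_\zeta,-G^I_z)$ in the variable $w$, viewed as a derivation. By (10) and Lemma 4, each fixed analytic function $F(w)$ satisfies

$$\frac d{dt}F(w_t)=(WF)(w_t)+O(\theta).$$

Likewise $G_{x_i}=G^I_{x_i}+O(\theta)$. Define

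$$\begin{aligned}
F_0&:=\psi,& F_1&:=\pi_0+W\pi_1^I+G^I_{x_1},\\
F_2&:=W(W\pi_1^I+G^I_{x_1})-G^I_{x_0},\qquad& F_{i+1}&:=WF_i\quad(i\ge2).
\end{aligned}$$

By (10), these functions satisfy (6), with the multiplier $\mu$ and errors $O(\theta)$. For each slack $\gamma_j$, so do the functions $F_i:=W^i\gamma_j$, with the zero measure.

In each of these families, $F_2,F_3,\dots$ are analytic functions of $w$ alone. The ring of analytic germs at $\bar w$ is noetherian. So for all large $N$, the germ $F_N$ belongs to the ideal generated by $F_2,\dots,F_{N-1}$. After shrinking the neighborhood, we have at most $r+1$ chains, with $N$ and $L$ independent of the extremal.

b) Take finitely many points of $Z_I$ in distinct components, and use the intervals between consecutive points as cells. Give a cell $E_k$ the depth

$$d:=\max_{E_k}\Big(v^-+\sum_j\gamma_j^-\Big).$$

The function $x_0$ is nonnegative and of class $C^2$, so $x_1=0$ and $v\ge0$ at each of its zeros in $J$. In particular $x=0$ at both ends of the cell. Therefore

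$$\int_{E_k}|v|=2\int_{E_k}v^-\le2|E_k|\,d,\qquad\max_{E_k}|x|\le C|E_k|\,d.$$

This gives (8). It also shows that $d>0$, for otherwise the cell would lie in $Z_I$.

c) Fix a small $\kappa>0$. If some slack is at most $-\kappa d$ somewhere in the cell, then its chain dips, because the slack is nonnegative at both ends.

Otherwise $\varepsilon\le(r\kappa+C\tau)d$ on the cell, and $v(s)\le-d/2$ at some point $s$. Then $x_0(s)>0$. Let $(a,b)$ be the component of $\{x_0>0\}$ containing $s$. It lies in the cell, $\mu$ vanishes on it, and $v(a),v(b)\ge0$. By (13), when $\kappa$ and $\tau$ are small,

$$\min(\psi(a),\psi(b))-\psi(s)\ge d/(4C).$$

So the chain of $\psi$ dips.

We increase $L$ to cover these constants, then decrease $\tau$. Lemma 3 bounds the number of cells. $\square$

### 4.4 Proof of Theorem 1

By (12), the contact set in a window is the union of the sets $Z_I$. So it has a bounded number of components.

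In the interior of the contact set, $x=0$ and $v=0$. There $t\in Z_I$ implies $\theta=0$, hence $\omega=\omega^I(w)$, so the constraints of $I$ are active. Conversely, if $I$ is the set of active mixed constraints at $t$, then $\omega$ solves (11), and $t\in Z_I$. Thus the active set is the largest $I$ with $t\in Z_I$. It changes only at boundary points of the sets $Z_I$.

By compactness of $K$, the length of the windows and all these bounds can be chosen uniformly. Hence the contact set has at most $C(1+T)$ components and contains at most $C(1+T)$ junction times.

The rest of $(0,T)$ is covered by at most $C(1+T)$ windows without contact. On them we repeat the argument with $w:=(y,p)$ and $\omega:=(u,\lambda)$, deleting $x$, $v$, $\psi$ and $b$. The proof of Lemma 4 gives $D\le C\sum_j\gamma_j^-$. In Lemma 5, each cell then has a dipping slack. So the number of junction times in each such window is bounded.

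It remains to check analyticity. On an arc without contact, $(u,\lambda)$ is an analytic function of $(y,p)$, which solves an analytic differential equation. On a boundary arc with active set $I$ we have $\theta=0$, hence $F_0=F_1=0$ in the chain of $\psi$. So $X$ is an analytic function of $w$, and $\dot w=W(w)$. $\square$

### 4.5 References

Bounding switchings by combining noetherianity with Rolle's theorem goes back to Sussmann [1979]. Without state constraints, results of this type are in Brunovský [1980], Sussmann [1982] and Pang and Shen [2007]. Albrecht and Berg [1991] proved finiteness for geodesics around an analytic obstacle, which is a first order constraint. For order two, the closest result is that of Kamm et al. [2026, Proposition 2.4]. Their proof also uses a fourth order equation with a measure, but relies on identities specific to the double integrator and the ball.

## 5. SHOOTING AND TRANSITIONS

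### 5.1 Framework

We now fix $T$ and impose analytic end conditions

$$\Phi(\sigma,X_0,X_T)=0, \tag{16}$$

where $\sigma$ ranges over a compact subanalytic set $\Sigma$. A regular extremal satisfying (16) is called a *stationary point*. The main example is the problem

$$\operatorname{Min}\ \phi(y_T)\quad\text{s.t. (1) and }y_0=y^0(\sigma), \tag{$P_\sigma$}$$

with $\phi$ and $y^0$ analytic. Then (16) reads $y_0=y^0(\sigma)$, $p_T=\phi'(y_T)$. The state constraint may be active at $0$ or $T$.

A set or mapping is *definable* if it is globally subanalytic. For bounded sets this simply means subanalytic. The restriction of an analytic mapping to a compact subanalytic subset of its domain is definable. We use the following facts, see Bierstone and Milman [1988] and van den Dries and Miller [1996].

**(S1)** A set described from definable sets by a first order formula is definable.

**(S2)** In a definable family of sets, the number of components is bounded.

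**(S3)** A definable family of nonempty sets has a definable selection.

**(S4)** A definable subset of $\mathbb R\times\mathbb R^d$ with finite fibers over $\mathbb R$ is a finite disjoint union of points and of definable graphs of analytic mappings on open intervals.

**(S5)** A bounded definable function of $\sigma>0$ is, near $0$, a convergent power series in $\sigma^{1/k}$ for some integer $k\ge1$.

Every compact set of regular points has a neighborhood, in the set of KKT points, that is compact, subanalytic and made of regular points. So from now on we take $K$ subanalytic.

### 5.2 The shooting variables

For a set $I$ of mixed constraints, let $\Xi_I$ be the vector field in the variable $X$ defined by

$$\dot y=f,\qquad\dot p=-H_y,\qquad\frac d{dt}H_u=0,\qquad\frac d{dt}c_j=0\ \ (j\in I),\qquad\dot\lambda_j=0\ \ (j\notin I).$$

It is analytic wherever the matrix

$$M_I:=\begin{pmatrix}H_{uu}&D_uc_I^\top\\ D_uc_I&0\end{pmatrix}$$

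is invertible. It governs the arcs without contact whose active set is $I$.

Let $Y$ be the vector field with component $-g'(y)$ along $p$ and no other component. On a boundary arc $\dot X=\Xi_I+\beta Y$, where $\beta$ is the density of $\mu$. The field $Y$ annihilates $g$, $g^{(1)}$, $g^{(2)}$ and $M_I$, and (3) gives

$$Y\,\Xi_I^3g=-(g^{(2)}_u,0)\,M_I^{-1}\,(g^{(2)}_u,0)^\top.$$

This is negative by (R1) and (R2). Differentiating $g=0$ four times, we find $\beta=-\Xi_I^4g/(Y\Xi_I^3g)$.

So there are finitely many *modes* $\alpha$, one for each set of active constraints. Each has a vector field $\Xi_\alpha$, analytic near a compact subanalytic set $K_\alpha$. This is the subset of $K$ where $c_I=0$ and, for a boundary mode, $g=g^{(1)}=g^{(2)}=0$. The *sign functions* of a mode are $-c_j$, $\lambda_j$, $-g$ and $\beta$, with $\beta=0$ for a mode without contact.

On the closure of an arc, a sign function vanishes identically or has finitely many zeros. We cut a stationary point at its junction times and at these isolated zeros. This gives nodes $0=t_0<\dots<t_l=T$ and *pieces* $(t_{k-1},t_k)$ with modes $\alpha_k$. Set $X^k:=X_{t_{k-1}}$ and $\nu_k:=\mu(\{t_k\})$. The *shooting vector* is

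$$s:=(t_1,\dots,t_{l-1},\ X^1,\dots,X^l,\ \nu_1,\dots,\nu_l).$$

It determines $X$ by integration of $\Xi_{\alpha_k}$ on each piece, with $X_T=X_{T-}+\nu_lY(X_{T-})$. It satisfies (16) and

$$X^{k+1}-X_{t_k-}-\nu_kY(X_{t_k-})=0,\qquad 1\le k<l. \tag{17}$$

The *structure* of the stationary point records the list of modes, which jumps $\nu_k$ vanish, and which sign functions vanish on each piece and at each of its ends.

### 5.3 Reduction to finitely many systems

**Theorem 6.** The stationary points with values in $K$ and $\sigma\in\Sigma$ have finitely many structures. For each structure, the corresponding pairs $(\sigma,s)$ form a bounded subanalytic set, on which $X_t$ is a definable function of $(s,t)$. If, for each $\sigma\in\Sigma$, one of these stationary points solves $(P_\sigma)$, then the value of $(P_\sigma)$ is a subanalytic function on $\Sigma$.

**Proof** For some $\tau>0$, the flow of $\Xi_\alpha$ is analytic near $K_\alpha\times[-\tau,\tau]$. Along an orbit that stays in $K_\alpha$ for a time at most $T$, the flow is a composition of a fixed number of such short flows. Hence it is definable there, and so is each of its partial derivatives.

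By (S2), the number of isolated zeros of a sign function on an arc is bounded. With Theorem 1, this bounds $l$, so there are finitely many structures.

Fix one of them. A pair $(\sigma,s)$ comes from a stationary point in $K$ with this structure if and only if the following conditions hold:

- the nodes are ordered, each piece runs in its set $K_\alpha$, and $X_T\in K$;
- (16) and (17) are satisfied;
- the jumps and sign functions are zero or positive as the structure prescribes.

By (S1), these conditions define a definable set. It is bounded, because (R3) bounds the jumps. Finally, all stationary points are feasible, so the value is the minimum of $\phi(y_T)$ over the fibers of finitely many definable sets. $\square$

The last assumption of the theorem can be checked from the data in the following case.

**Corollary 7.** Consider the problem of minimizing

$$\int_0^T\big(\tfrac12|u_t|^2+\ell(y_t)\big)\,dt+\phi(y_T)$$

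over $u\in L^2$, subject to $\dot y=f_0(y)+f_1(y)u$, $y_0=\sigma$ and $g(y)\le0$. Let the data be analytic on $\mathbb R^n$, with $f_0,f_1$ of at most linear growth and $\ell,\phi$ bounded below. Assume that $g'f_1\equiv0$ and that $g^{(2)}_u\ne0$ on $\{g=0\}$. Let $\Sigma\subset\{g<0\}$ be a compact subanalytic set on which the value is bounded above. Then, over $\Sigma$, the solutions have a bounded number of junction times and the value is subanalytic.

**Proof** Solutions exist by the direct method. They are bounded in $L^2$, with uniformly bounded states. Each has Fritz John multipliers $a\ge0$ and $\mu\ge0$, with $a+\mu([0,T])=1$, such that

$$-dp=(pf_y+a\ell')\,dt+g'\,d\mu,\qquad p_T=a\phi'(y_T),\qquad au^\top+pf_1=0.$$

The costates are uniformly bounded. We claim that $a$ is bounded away from zero.

Otherwise, take a sequence along which $a\to0$ and the controls and measures converge weakly. The dynamics being affine in $u$, the states and the fundamental matrices of the linearized equations converge uniformly. The limit satisfies the same relations with $a=0$ and a probability measure $\mu$ carried by the contact set.

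Let $t^*>0$ be the last point of the support of $\mu$, so that $p=0$ on $[t^*,T]$. By (3), $g'(y_{t^*})\ne0$, so the coordinates of Section 4.2 are available near $t^*$. The relation $pf_1=0$ gives $|\pi_1|\le C|\zeta|$, and then $|\dot\zeta|\le C(1+|u|)|\zeta|$. Hence $\zeta$ and $\pi_1$ vanish near $t^*$. By (10), so do $\pi_0$ and $\mu$. This is a contradiction.

We may thus normalize by $a=1$, keeping the costates bounded. The controls $u=-(pf_1)^\top$ are uniformly bounded, and continuous since $g'f_1=0$. All normal KKT points are regular, so Theorems 1 and 6 apply. $\square$

For problems without state constraints, compare Trélat [2000].

### 5.4 Transitions along a homotopy

A stationary point is *isolated* if, for the same $\sigma$, the graphs of the other stationary points do not come arbitrarily close to its graph in the Hausdorff distance. This holds in particular when it is locally unique in $L^1$.

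Let $\Sigma=[0,1]$. A *branch* is a definable analytic mapping $\sigma\mapsto s(\sigma)$ on an open interval, whose values are shooting vectors of stationary points in $K$ with one and the same structure.

**Theorem 8.** (i) The pairs $(\sigma,X)$, where $X$ is an isolated stationary point with values in $K$, form finitely many branches and finitely many single points.

(ii) Suppose that, for each $\sigma$, a stationary point with values in $K$ solves $(P_\sigma)$. Then one such solution can be chosen for each $\sigma$ so that the same conclusion holds.

(iii) At each end $\sigma_0$ of a branch, there is an integer $k\ge1$ and a convergent expansion

$$s(\sigma)=\sum_{i\ge0}s_i\,|\sigma-\sigma_0|^{i/k}.$$

In particular, this applies to all junction times, all jumps of the multiplier, and the initial costate.

**Proof** Let $K'$ be a compact subanalytic neighborhood of $K$ in the set of regular points. A stationary point in $K$ is isolated if and only if it is isolated among those in $K'$. By Theorem 6 applied to $K'$, this is a first order condition.

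So for each structure, the pairs $(\sigma,s)$ of isolated stationary points in $K$ form a definable set. Within one structure, convergence of shooting vectors implies convergence of graphs. The fibers of this set are therefore discrete, hence finite by (S2). Then (S4) gives (i).

The set of solutions in $K$ is definable as well, and (S3) and (S4) give (ii). Shooting vectors being bounded, (S5) gives (iii). $\square$

Thus, if each problem of the homotopy has a unique stationary point, and these take values in $K$, the structure changes finitely many times. For a first order constraint, Bonnans and Hermant [2008] compute expansions of transitions under nondegeneracy assumptions. Theorem 8 needs no such assumptions, but it does not compute $k$ or the coefficients.

### 5.5 Regular shooting functions

The regularity results in Bonnans [2013, Theorems 10 and 11] assume transversal junctions or reducible touch points, together with a second order sufficient condition. We show that isolation is enough, if derivatives of the shooting equations are allowed.

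Fix a structure. The following are analytic functions of $(\sigma,s)$ on the open set where the flows exist:

- the left hand sides of (16) and (17), and the jumps $\nu_k$;
- the values, at both ends of each piece, of the sign functions, of $H_u$, and of all their time derivatives.

Let $\mathcal R$ be the ring of polynomials with *integer* coefficients in these functions and their partial derivatives. An element of $\mathcal R$ is specified by finitely many integers, and uses no numerical information about the solution.

We need a desingularization argument, which we take from Wilkie [1996]. It is also the principle of deflation methods, see Leykin et al. [2006].

**Lemma 9.** Let $\mathcal R$ be a ring of analytic functions on an open subset of $\mathbb R^d$, stable under partial differentiation. Let $\mathcal I$ be the ideal of its elements vanishing on a nonempty set $\Gamma$. Let $a\in\Gamma$ maximize the rank $k$ of the differentials of the elements of $\mathcal I$, and let $S_1,\dots,S_k\in\mathcal I$ have independent differentials at $a$. Then, near $a$, all elements of $\mathcal I$ vanish on the manifold $\mathcal M:=\{S_1=\dots=S_k=0\}$.

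**Proof** Number the coordinates $z_i$ so that $\partial(S_1,\dots,S_k)/\partial(z_1,\dots,z_k)$ is invertible at $a$. For $i>k$, the mappings

$$F\mapsto\det\frac{\partial(S_1,\dots,S_k,F)}{\partial(z_1,\dots,z_k,z_i)}$$

are vector fields that span the tangent space of $\mathcal M$ near $a$. By maximality of $k$, they map $\mathcal I$ into itself. So each $F\in\mathcal I$ vanishes at $a$ with all its derivatives along $\mathcal M$. We conclude by analyticity. $\square$

**Theorem 10.** (i) The shooting vector of each isolated stationary point is a zero of a square system $\mathcal S(\sigma,\cdot)$, with components in $\mathcal R$, at which $D_s\mathcal S$ is invertible.

(ii) For a branch of isolated stationary points, a single such system serves for all but finitely many $\sigma$.

**Proof** In case (i), freeze $\sigma$ and let $\Gamma$ consist of the shooting vector.

In case (ii), note that each element of $\mathcal R$ is analytic and definable along the branch. So it vanishes identically there or has finitely many zeros. Hence the orders of vanishing of the sign functions at the ends of the pieces are constant outside finitely many parameter values. Let $\Gamma$ be the graph of the branch with these values removed.

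We claim that every common zero of $\mathcal I$ close to a point $a\in\Gamma$ is the shooting vector of a stationary point with the same structure.

Equations (16) and (17) still hold, and each jump remains zero or remains positive. A function that vanished identically on a piece, in particular $H_u$, still does, because all its time derivatives vanish at one end. Any other sign function was positive on the open piece, with finite orders of vanishing at the ends. These orders are preserved, and the leading Taylor coefficients keep their signs. So the function remains positive on the open piece. Since regularity is an open condition, the claim follows.

Apply Lemma 9. By the claim and isolation, $a$ is isolated in the set of points of $\mathcal M$ with the same $\sigma$. In case (i), this means that $k=\dim s$, as required.

In case (ii), $\mathcal M$ contains the branch near $a$, so the restriction of $\sigma$ to $\mathcal M$ is a submersion at $a$. Its fiber is a point. Hence $\mathcal M$ is a curve transversal to $\{\sigma=\text{const}\}$. So again $k=\dim s$, and $D_s\mathcal S$ is invertible at $a$, for $\mathcal S=(S_1,\dots,S_k)$. Its determinant belongs to $\mathcal R$, and so has finitely many zeros along the branch. $\square$

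Newton's method applied to $\mathcal S$ is therefore locally quadratically convergent. By Theorem 8, finitely many such systems suffice for all the isolated stationary points in $K$ of a homotopy.

## 6. ADDING A FIRST ORDER CONSTRAINT

### 6.1 Framework

We show that Theorem 1 does not extend to two state constraints that can be active simultaneously. Consider, with prescribed initial and final states, the problem

$$\operatorname{Min}\int\Big(\tfrac12(u_1,u_2)\,Q^{-1}(u_1,u_2)^\top+u_3^2-t^2(u_2-u_3)\Big)dt, \tag{18}$$

$$\ddot y_1=u_1+eu_3-b(u_2-u_3)-\kappa_2t^2,\qquad\dot y_2=u_2-u_3, \tag{19}$$

$$y_1\ge0,\qquad y_2\ge0,\qquad u_3\ge0, \tag{20}$$

where

$$Q:=\frac12\begin{pmatrix}2\kappa_1-e^2&e\\e&1\end{pmatrix},\qquad\kappa_1>e^2.$$

The matrix $Q$ is positive definite, so the cost is strictly convex. The three constraints have orders two, one and zero. The gradients of $\ddot y_1$, $\dot y_2$ and $u_3$ with respect to $u$ are independent everywhere.

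**Theorem 11.** There are constants $e,b,\kappa_1,\kappa_2$, a horizon and strictly feasible end states for which (18)-(20) has a unique solution with the following properties. The control is continuous. The first constraint has infinitely many touch points, and the second has infinitely many boundary arcs. They accumulate at an interior time.

### 6.2 Construction

**Proof** a) *A sufficient condition.* Let $P$ be a continuous convex function and $R$ a continuous nonincreasing one. Set

$$\xi:=R+t^2-bP,\qquad\chi:=\max(\xi-eP,0).$$

Maximize $P\ddot y_1+R\dot y_2$ minus the integrand of (18), subject to $u_3\ge0$. The maximizer is the continuous control $(u_1,u_2)^\top=Q(P,\xi)^\top$, $u_3=(\xi-eP)^-/2$. It gives

$$\dot y_2=v_2:=\xi-\chi/2,\qquad\ddot y_1=v_1:=\kappa_1P-\kappa_2t^2+e\chi/2-bv_2. \tag{21}$$

Suppose that $y_1,y_2\ge0$, that the measure $d\dot P$ is carried by $\{y_1=0\}$, and that $dR$ is carried by $\{y_2=0\}$. For any feasible trajectory $y+\delta y$ with the same end states, the cost increases by at least

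$$\int(P\,\delta\ddot y_1+R\,\delta\dot y_2)\,dt=\int\delta y_1\,d\dot P-\int\delta y_2\,dR\ge0.$$

So the trajectory is the unique solution.

We construct such functions for $t>0$, with $P(\rho t)=\rho^2P(t)$ and $R(\rho t)=\rho^2R(t)$, where $\rho$ is large. We take $e:=\rho^{-1/2}$, and we let $P$ be the piecewise affine interpolant of $t^2$ at the points $\rho^k$, $k\in\mathbb Z$.

b) *The first order constraint.* For $a\in[2,10]$, set $b:=a/(1+\rho)$ and

$$\hat\xi(t):=t^2-\tfrac14-b\,\big(P(t)-P(\tfrac12)\big).$$

This function is positive on $(\frac12,1]$, with $\hat\xi(1)=\frac34-\frac a{2\rho}$. On $[1,\rho]$ it equals

$$\hat\xi(1)-(a-2)(t-1)+(t-1)^2.$$

This quadratic has a double root for some $a_0\in(2,4)$, and two roots larger than $1$ for $a>a_0$. Let $\alpha\le9$ be the larger root.

The function $v_2$ computed from $\hat\xi$ by (21) has the sign of $\hat\xi$ and is at most $\hat\xi$. So $\int_{1/2}^\alpha v_2$ is positive for $a=a_0$. It is negative for $a=10$, because then $\int_{1/2}^1\hat\xi\le1/6$ and $\int_1^\alpha\hat\xi<-40$. We choose $a$ so that this integral vanishes.

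Set $\xi:=\hat\xi$ on $[\frac12,\alpha]$ and $\xi:=0$ on $[\alpha,\rho/2]$, and extend by $\xi(\rho t)=\rho^2\xi(t)$. Then $R=\xi-t^2+bP$ is constant on $[\frac12,\alpha]$. On $[\alpha,\rho/2]$ we have $\dot R=a-2t\le a-2\alpha\le0$.

The function $y_2(t):=\int_0^tv_2$ is positive on $(\frac12,\alpha)$ and zero on $[\alpha,\rho/2]$. The same holds on all rescaled intervals, so the conditions on $R$ and $y_2$ are met.

c) *The second order constraint.* We determine $\kappa_1$ and $\kappa_2$ from the linear equations

$$\int_{1/\rho}^1v_1\,dt=\int_{1/\rho}^1t\,v_1\,dt=0. \tag{22}$$

As $\rho\to\infty$, uniformly on $[1/\rho,1]$, we have $P\to t$, $\chi\to\max(t^2-\frac14,0)$ and $bv_2/e\to0$. For the unknowns $k_i=\kappa_i/e$, the limit of (22) is

$$\frac{k_1}2-\frac{k_2}3+\frac1{12}=0,\qquad\frac{k_1}3-\frac{k_2}4+\frac9{128}=0.$$

Its unique solution is $k_1=3/16$, $k_2=17/32$. So for large $\rho$, (22) has a solution, and it satisfies $\kappa_1>e^2$. Moreover $v_1/e$ converges uniformly to

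$$V(t):=\frac{6t-17t^2}{32}+\frac12\max\big(t^2-\tfrac14,0\big).$$

Let $y_1$ be the second primitive of $v_1$ with $y_1(0)=\dot y_1(0)=0$. By (22) and scaling, $y_1=\dot y_1=0$ at each $\rho^k$. We check that $y_1>0$ on $(1/\rho,1)$.

The function $V$ is positive on $(0,6/17)$, negative on $(6/17,3-\sqrt5)$ and positive on $(3-\sqrt5,1]$. Its second primitive has double zeros at $0$ and $1$. Being successively convex, concave and convex, it is positive on $(0,1)$. Hence $y_1>0$ on $[\frac1{10},\frac9{10}]$ for large $\rho$.

On $[\frac9{10},1]$ we have $v_1>0$, so $y_1>0$ there except at $1$. On $[1/\rho,\frac1{10}]$ we have $\dot\xi=O(1/\rho)$ and $\dot\chi=O(e)$. Therefore $\dot v_1/e$ converges uniformly on this interval to $(6-34t)/32>0$. Since $v_1(1/\rho)=\rho^{-2}v_1(1)>0$, we get $v_1>0$ on it. So $y_1>0$ on $(1/\rho,\frac1{10}]$.

Thus the zeros of $y_1$ in $t>0$ are exactly the points $\rho^k$, which carry $d\dot P$.

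d) *Negative times.* On $[-\delta,0]$ set $P:=-t$ and $R:=0$. This keeps $P$ convex and $R$ nonincreasing. For small $\delta$ and $-\delta\le t<0$ we have $\xi=t^2+bt<0$, hence $v_2<0$ and $v_1>0$. So $y_1$ and $y_2$ are positive there. The theorem holds on the horizon $[-\delta,\frac34]$. $\square$

### 6.3 Open questions

The example uses a control constraint. We do not know whether Theorem 1 extends to one second order constraint together with first order state constraints only. Condition (R1) excludes bang-bang and singular arcs, whose interaction with a second order constraint is not covered here. Finally, Theorems 8 and 10 are existence statements. A numerical procedure for finding the exponents and the regular systems remains to be designed.
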